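# Limit Laws for the Dominant Eigenvector and its $L^1$-norm in Planted Erdős–Rényi Graphs, down to the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the components of the dominant eigenvector of an Erdős–Rényi graph with a planted dense subgraph, at any fixed distance above the spectral threshold. Outside the subgraph the law is that of a geometrically weighted series of Poisson variables, which is standard Gaussian only in part of the parameter range. We also prove a central limit theorem for nonlinear sums over all the components. It gives the fluctuations of the $L^1$-norm statistic with no independence assumption.

**Index Terms**

Planted dense subgraph, eigenvector fluctuations, spectral threshold, $L^1$-norm

## 1 Introduction and Notation

Consider an Erdős–Rényi graph on $n$ vertices whose edge probability $p_b$ is raised to $p_1=p_b+\delta_p$ inside a set of $m$ vertices. Following the empirical work [2], Kadavankandy, Cottatellucci and Avrachenkov [1] detect this set through the $L^1$-norm $\chi$ of the dominant eigenvector of the modularity matrix. Their main result [1, Theorem 2], modelled on [3], is a Central Limit Theorem (CLT) for one component of that eigenvector. Its conditions are
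$$np_b\gg\log^6n,\qquad mp_1\le np_b,\qquad m\delta_p=\Omega\big((np_b\log n)^{2/3}\big),\qquad mp_b=\Omega(1).$$
They force the signal-to-noise ratio $\theta=m\delta_p/\sqrt{np_b(1-p_b)}$ to diverge. The law of $\chi$ is then derived by assuming that the components are independent and exactly Gaussian.

The later entrywise CLTs [4–6] cover general low-rank models but still need a diverging ratio. So does the functional CLT for linear statistics in [7]. However, the eigenvector correlates with the signal as soon as $\theta>1$ [8, 9]. In this range, Gaussian entrywise limits are known for Gaussian noise [10], and Chen and Kunisky [11] proved their universality, together with the limits of expected entrywise averages. In our model their hypotheses require a dense graph and $m>n^{9/10}$. For localized signals the overlap has non-universal fluctuations [12]. The threshold $\theta=1$ also governs linear message passing in sparse graphs, which is analyzed on Poisson trees in [13].

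Our contribution has two parts.

First, Theorem 1 gives the law of a component assuming only $np_b(1-p_b)\gg\log n$ and $\liminf\theta>1$. The constant 1 is optimal. Outside the subgraph the limit is standard Gaussian if and only if $mp_b(1-p_b)\to\infty$. Otherwise a Poisson term appears or the variance drops by a power of $\theta^2$. Inside the subgraph the limit is Gaussian, under a nondegeneracy condition that is automatic when $p_1$ stays away from 1.

Second, Theorem 2 gives the joint fluctuations of all the components, in the form of a CLT for nonlinear sums with an explicit variance. For Gaussian noise such a result can be derived from rotational invariance. To our knowledge it is new for random graphs, even dense ones. It shows that the variance of $\chi$ predicted in [1] can be too small by a power of $n$.

Several of our tools are borrowed. We locate the outlier with an isotropic resolvent law, as in [14], and prove that law by integration by parts, as in [15]. We use the leave-one-out method of [16]. We pass from smooth to rough test functions by a variance bound, as [17] does for eigenvalue statistics.

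**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$-norm of a vector. Subscripts such as $y_S$ and $W_{ST}$ denote blocks, which are padded with zeros when needed. Constants $c,C>0$ do not depend on $n$, and $Z\sim\mathcal N(0,1)$. We write $X=O_2(t)$ if $\mathbb E|X|^2\le Ct^2$.

A statement holds with overwhelming probability (w.o.p.) if, for each $K$, it fails with probability $O(n^{-K})$; its constants may depend on $K$. "$X=o(1)$ w.o.p." means that $|X|\le\eta$ w.o.p. for each fixed $\eta>0$. Every function of the graph that we integrate is bounded by a fixed power of $n$. Exceptional events are therefore negligible in expectations, and quantities undefined on them are set to zero.

Section 2 states the problem. Section 3.1 treats the noise, section 3.2.1 the components and section 3.2.2 the statistic $\chi$. Section 4 gives examples and section 5 concludes.

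## 2 The Planted Subgraph Model and Problem Statement

Let $1\le m<n$, $S=\{1,\dots,m\}$, $T=\{m+1,\dots,n\}$ and $0<p_b<p_1\le1$. Under $\mathcal H_1$ the symmetric adjacency matrix $A$ has independent Bernoulli entries on and above the diagonal, with mean $p_1$ on $S\times S$ and $p_b$ elsewhere. Under $\mathcal H_0$ all the means are $p_b$. We work under $\mathcal H_1$ and put
$$\sigma^2=p_b(1-p_b),\qquad d=n\sigma^2,\qquad \mu=m\sigma^2,\qquad \kappa=\frac{p_1(1-p_1)}{\sigma^2},$$
$$\epsilon=\frac1{m\delta_p},\qquad g=\frac1\theta=\epsilon\sqrt d,\qquad \rho=\sqrt{1-g^2}.$$

**Condition 1** $d/\log n\to\infty$.

**Condition 2** $\liminf\theta>1$.

With $J$ the all-ones matrix and $v=\mathbf 1_S/\sqrt m$, the rescaled modularity matrix is
$$M=\epsilon(A-p_bJ)=vv^\top+W,\qquad W=\epsilon(A-\mathbb EA).$$
Let $\lambda$ be its largest eigenvalue and $u$ a corresponding unit eigenvector with $\alpha=v^\top u\ge0$. We want the laws of the components of $u$ and of $\chi=\|u\|_1$. We write $x=\theta\sqrt n\,u_T$.

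The variance $s_{ij}=\mathbb EW_{ij}^2$ equals $\kappa g^2/n$ on $S\times S$ and $g^2/n$ elsewhere. Conditions 1 and 2 are assumed throughout. Since $|p_1(1-p_1)-\sigma^2|\le\delta_p$, we have
$$s_{ij}\le\epsilon^2,\qquad \Big|s_{ij}-\frac{g^2}n\Big|\le\frac\epsilon m\mathbf 1_{\{i,j\in S\}},\qquad \frac1m\le\epsilon,\qquad \epsilon^2\log n\to0. \tag{1}$$
In particular $s_i=\max_js_{ij}$ satisfies $s_i\le2/m$ and $\sum_is_i\le2$ for large $n$.

## 3 Algorithm and Analysis

The algorithm of [1] computes $\chi$ and declares $\mathcal H_1$ when $\chi<\sqrt{2n/\pi}+q\sqrt{1-3/\pi}$, where $q$ is a fixed Gaussian quantile. Our analysis rests on three known inequalities.

- *Norm bound* [18, Theorem 4.8 and Remark 4.12]. If $W$ is symmetric with independent centered entries bounded by $\epsilon$, then for $0<\eta\le1$ and $t\ge0$,
$$\mathbb P\Big\{\|W\|>2(1+\eta)\max_i\Big(\sum_js_{ij}\Big)^{1/2}+t\Big\}\le ne^{-c_\eta t^2/\epsilon^2}. \tag{2}$$
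- *Talagrand's inequality* [19]. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/(4L^2)}$.
- *Efron–Stein inequality* [19]. A function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_i\mathbb E|F-F_i|^2$ whenever $F_i$ does not depend on the $i$-th variable.

For a pair $e=\{i,j\}$, loops included, a superscript $e$ means that $A_e$ has been flipped. We set $\Delta_e=W^e-W$, so that $\|\Delta_e\|=\epsilon$. With $\sigma_e^2=\operatorname{Var}A_e$ and $\pi_e=|A_e-\mathbb EA_e|$, the Efron–Stein inequality gives
$$\operatorname{Var}F\le\sum_e\sigma_e^2\,\mathbb E|F^e-F|^2=\mathbb E\sum_e\pi_e(F-F^e)_+^2. \tag{3}$$
The equality holds for real $F$, by conditioning on the other pairs.

### 3.1 Spectral statistics of the noise

Fix $c_0>0$ with $(1-g)^2\ge8c_0$ for large $n$, and put $z_0=1+g^2\ge2g+8c_0$. By (1) and (2), $\|W\|\le2g+c_0$ w.o.p. Let $G(z)=(z-W)^{-1}$ if $\|W\|\le2g+2c_0$, and $G(z)=0$ otherwise.

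Let $\omega(z)$ be the root of $(z-g^2\omega)\omega=1$ that behaves like $1/z$ at infinity, and let $\omega_k=(-1)^{k-1}\omega^{(k-1)}(z_0)/(k-1)!$. From $\omega'=-\omega^2/(1-g^2\omega^2)$ we get
$$\omega_1=1,\qquad\omega_2=\rho^{-2},\qquad\omega_3=\rho^{-6},\qquad\omega_4=(1+g^2)\rho^{-10}. \tag{4}$$

**Lemma 1** *For $k\le4$, uniformly in deterministic unit vectors $a,b$, the difference $a^\top G(z_0)^kb-\omega_ka^\top b$ is $O_2(\epsilon)$, and it is $o(1)$ w.o.p.*

*Proof:* Take $\operatorname{Re}z\ge2g+4c_0$ and $|z|\le L$, where $L$ is a large constant. Put $\tilde a=Ga$ and $\tilde b=Gb$. W.o.p.,
$$G^e-G=G\Delta_eG+G\Delta_eG^e\Delta_eG. \tag{5}$$
Hence (3) gives
$$\operatorname{Var}(a^\top Gb)\le C\,\mathbb E\sum_{i,j}s_{ij}\big(|\tilde a_i\tilde b_j|^2+\epsilon^2|\tilde a_i|^2\big)\le C\epsilon^2.$$
The same bound follows for $\underline G=n^{-1}\operatorname{tr}G$.

Conditioning on the other pairs and using (5),
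$$\mathbb E[W_{ij}\tilde b_j]=s_{ij}\,\mathbb E\big[G_{jj}\tilde b_i+\mathbf 1_{\{i\ne j\}}G_{ij}\tilde b_j+O\big(\epsilon(|\tilde b_i|+|\tilde b_j|)\big)\big].$$
Multiply by $a_i$ and sum over $i,j$. By (1), $\sum_js_{ij}G_{jj}=g^2\underline G+O(\epsilon)$. The other two terms contribute $O(\epsilon)$, because the symmetric matrices $(s_{ij}|G_{ij}|)$ and $(\epsilon s_{ij})$ have row sums $O(\epsilon)$. Since $WG=zG-I$ w.o.p., the variance bounds yield
$$(z-g^2\mathbb E\underline G)\,\mathbb E\,a^\top Gb=a^\top b+O(\epsilon).$$

Average this over $a=b=e_i$. Then $D=\mathbb E\underline G-\omega$ satisfies $D(\sqrt{z^2-4g^2}-g^2D)=O(\epsilon)$, so either $|D|\le C\epsilon$ or $|D|\ge2c_0$. The first case holds at $z=L$, and hence everywhere by continuity. Thus $a^\top G(z)b=\omega(z)a^\top b+O_2(\epsilon)$, and Cauchy's formula gives the first claim.

For real $z$, the function $a^\top(z-W)^{-1}a$ of $A$ is convex and $C\epsilon$-Lipschitz on the convex set $\{\|W\|\le2g+2c_0\}$. It therefore has a global extension with the same properties. Talagrand's inequality and (1) show that it equals $\omega(z)+o(1)$ w.o.p. Polarization handles $a\ne b$. Difference quotients in $z$ with a small fixed step handle $k>1$, since the $z$-derivatives are bounded. □

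### 3.2 Eigenvalue and eigenvector properties under $\mathcal H_1$

Let $P=I-uu^\top$. Let $R$ be the inverse of $\lambda-M$ on $u^\perp$, with $Ru=0$.

**Lemma 2** *The quantities $\lambda-z_0$, $\alpha-\rho$, $u_i-\rho v_i$ and $R_{ii}-1$ are $O_2(\epsilon)$, and $o(1)$ w.o.p., uniformly in $i$. Also $(Rv)_i=O(v_i)+O_2(\epsilon)$. W.o.p. the other eigenvalues of $M$ are at most $2g+c_0$, and $R=PG(\lambda)P$.*

*Proof:* Interlacing bounds the other eigenvalues by $\|W\|$. A number $z>\|W\|$ is an eigenvalue exactly when $v^\top G(z)v=1$. This function has derivative at most $-c$ near $z_0$, so Lemma 1 gives the claim on $\lambda$. Consequently Lemma 1 also holds for $G=G(\lambda)$.

The identities $u=\alpha Gv$ and $\alpha^{-2}=v^\top G^2v$ give the claims on $\alpha$ and $u_i$, and also $(Gu)_i=O(v_i)+O_2(\epsilon)$. If $y\perp u$, then $v^\top Gy=0$, so $(\lambda-M)Gy=y$. Hence $R=PGP$. Expanding this product and using $v_i^2\le\epsilon$ gives the remaining claims. □

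Next we remove one vertex. Let $u^{(i)}$ be the dominant unit eigenvector of $M$ without row and column $i$, padded with a zero and with $v^\top u^{(i)}\ge0$. It is independent of row $i$. Put
$$X_i=\sum_jW_{ij}u^{(i)}_j,\qquad Y_i=(Mu^{(i)})_i=v_i\,v^\top u^{(i)}+X_i,\qquad \nu=g^2\Big(1-\frac mn\Big).$$

**Lemma 3** *W.o.p., for all $i$,*
$$\|u-u^{(i)}\|\le C|u_i|,\qquad u_i=(1+\eta_i)Y_i, \tag{6}$$
*where $\eta_i=O_2(\epsilon)$ and $\max_i|\eta_i|=o(1)$ w.o.p. Moreover $v^\top u^{(i)}=\rho+O_2(\epsilon)$, and*
$$\mathbb E\|u\|_4^4\le\frac Cm,\qquad\mathbb E\|u_T\|_4^4\le\frac{C\nu}m,\qquad\mathbb E\|u_T\|^2=(1+o(1))\nu. \tag{7}$$
*If $m=o(n)$, then $\mathbb E\|u_S-\rho v\|^2\to0$.*

*Proof:* Let $\lambda'$ be the eigenvalue belonging to $u^{(i)}$. Testing with $u-u_ie_i$ gives $0\le\lambda-\lambda'\le C|u_i|=o(1)$. So the inverse $R'$ of $\lambda'-M$ on $u^\perp$ satisfies $\|R'-R\|\le C(\lambda-\lambda')$. Put $\zeta=u^\top u^{(i)}$. The identity $(\lambda'-M)u^{(i)}=-Y_ie_i$ gives
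$$u^{(i)}=\zeta u-Y_iR'e_i,\qquad\zeta u_i=Y_iR'_{ii},\qquad(\lambda-\lambda')\zeta=Y_iu_i.$$
Hence $|Y_i|\le2|u_i|$ and $\zeta^2=1-O(u_i^2)$. The sign conventions force $\zeta>0$, and then $\lambda-\lambda'=O(u_i^2)$. This proves (6) with $\eta_i=R_{ii}-1+O(u_i^2)$. It also gives $v^\top u^{(i)}=\alpha+O(u_i^2+|u_i(Rv)_i|)$. Lemma 2 bounds both errors.

By (6), $\|u^{(i)}\|_4\le C\|u\|_4$. Independence then gives
$$\mathbb EY_i^4\le C\big(v_i^4+s_i^2+\epsilon^2s_i\mathbb E\|u\|_4^4\big).$$
Summing over all $i$ and absorbing the last term proves the first bound in (7). Summing over $T$ proves the second. The third follows from $\mathbb EY_i^2=g^2/n$ for $i\in T$. The last claim follows from $\|u_S-\rho v\|^2=1-\|u_T\|^2-2\rho\alpha+\rho^2$. □

Finally we flip one pair. For $e=\{i,j\}$ let $t_e=\epsilon(|u_i|+|u_j|)$.

**Lemma 4** *W.o.p., for all $e$,*
$$\|u^e-u\|\le Ct_e,\qquad\|u^e-u-R\Delta_eu^e\|\le Ct_e^2. \tag{8}$$
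*If $\Psi:\mathbb R^n\to\mathbb C$ satisfies $\nabla\Psi(0)=0$ and $\|\nabla^2\Psi\|\le2$, then*
$$\operatorname{Var}\Psi(u)\le C\epsilon^2\big(\mathbb E\|\nabla\Psi(u)\|^2+1/m\big). \tag{9}$$

*Proof:* The matrix $M^e$ still has a spectral gap of order one, and $\|(M^e-\lambda)u\|\le t_e$. Expanding $u$ in its eigenbasis gives $\|u^e-u\|+|\lambda^e-\lambda|\le Ct_e$, the sign being fixed by $\alpha\ge c$.

Apply $R$ to $(\lambda-M)u^e=\Delta_eu^e-(\lambda^e-\lambda)u^e$. Since $Ru^e=R(u^e-u)$ and $\|u^e-u-Pu^e\|=\frac12\|u^e-u\|^2$, we obtain (8).

With $w=R\nabla\Psi(u)$, it follows that $\Psi(u^e)-\Psi(u)=w^\top\Delta_eu^e+O(t_e^2)$. By (3) the variance is at most
$$C\,\mathbb E\sum_{i,j}s_{ij}\big(|w_i|^2u_j^2+\epsilon^2|w_i|^2+\epsilon^2u_i^4\big).$$
Now (1) and (7) give (9). □

#### 3.2.1 Eigenvector distribution under $\mathcal H_1$

**Theorem 1** *Assume Conditions 1 and 2.*

*(a) Let $N_0,N_1,\dots$ be independent Poisson variables with $\mathbb EN_k=\mu d^k$. For $i\in T$, the Lévy distance between the laws of $x_i=\theta\sqrt n\,u_i$ and*
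$$\Xi=\sqrt{1-\theta^{-2}}\;\sum_{k\ge0}\theta^{-k}\,\frac{N_k-\mu d^k}{\sqrt{\mu d^k}}$$
*tends to zero. In particular, $x_i\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $\mu\to\infty$.*

*(b) Let $\tau^2=\kappa(1-\nu)+\nu$. If $\mu\tau^2\to\infty$, then for $i\in S$,*
$$\frac{\theta\sqrt n}\tau\Big(u_i-\sqrt{\frac{1-\theta^{-2}}m}\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Discussion of the Conditions:** We have $\mu\tau^2\ge\rho^2mp_1(1-p_1)$ and $mp_1\ge1/\epsilon$. So the hypothesis of (b) holds whenever $p_1$ is bounded away from 1.

The constant in Condition 2 cannot be lowered. Suppose $m=o(n)$ and $\theta\to\theta_*<1$. If $x_i$ converged to $\mathcal N(0,1)$, Fatou's lemma would give $\liminf\mathbb E\|u_T\|^2>1$, which is impossible.

*Proof of (a):* By (6), $x_i=(1+o_p(1))\theta\sqrt nX_i$, where
$$\theta\sqrt nX_i=\sum_ju_j^{(i)}(A_{ij}-p_b)/\sigma. \tag{10}$$
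Both (10) and $\Xi$ have variance 1, so it suffices to compare their characteristic functions. By passing to subsequences we may assume that $\mu$ either diverges or is bounded.

Suppose $\mu\to\infty$. Given $u^{(i)}$, the fourth moments of the summands in (10) add up to at most $\|u^{(i)}\|_4^4/\sigma^2=O_p(1/\mu)$. Lyapunov's theorem gives the limit $\mathcal N(0,1)$, which is also the limit of $\Xi$.

Suppose now that $\mu$ is bounded. Then $m/n=\mu/d\to0$. Also $p_b\to0$, because $m(1-p_b)\ge1/\epsilon$. For $t\neq0$ define
$$\phi(y)=e^{\mathrm iy}-1-\mathrm iy,\qquad\Psi_t(y)=t^{-2}\sum_j\phi(ty_j),\qquad K(t)=\mathbb E\Psi_t(u).$$
For every $t$ we have $\nabla\Psi_t(0)=0$ and $\|\nabla^2\Psi_t\|\le1$. Thus $\Psi_t$ is Lipschitz on bounded sets, uniformly in $t$, and $|K|\le1/2$. By (6) and (9), $\Psi_t(u^{(i)})-K(t)\to0$ in $L^2$, uniformly in $t$ and $i$.

Given $u^{(i)}$, the characteristic function of $X_i$ at $t$ is $\prod_j(1+a_j)$, where
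$$a_j=p_b\,\phi\big(t\epsilon(1-p_b)u_j^{(i)}\big)+(1-p_b)\,\phi\big(-t\epsilon p_bu_j^{(i)}\big).$$
Since $|\phi'(y)|\le|y|$ and $\sigma^2\epsilon^2=g^2/n$,
$$|a_j|\le\frac{t^2g^2}{2n}\big(u_j^{(i)}\big)^2,\qquad\sum_ja_j=\frac{t^2g^2}n\Big(\Psi_{t\epsilon}(u^{(i)})+O(p_b)\Big). \tag{11}$$

We use (11) on two scales. Fix $s\ne0$ and first take $t=s\theta\sqrt n$. Then $t\epsilon=s/\sigma$ and $\max_j|a_j|=o_p(1)$, so
$$\mathbb Ee^{\mathrm isx_i}=\exp\big(s^2K(s/\sigma)\big)+o(1). \tag{12}$$

Next take $0<|t|\le|s|/\sigma$, so that $t^2/n\le s^2/d\to0$. By Lemma 3,
$$K(t)=\Psi_t(\rho v)+t^{-2}\sum_{i\in T}\big(\mathbb Ee^{\mathrm itX_i}-1\big)+o(1).$$
Here $\prod_j(1+a_j)-1=\sum_ja_j+O(t^4/n^2)$. So (11) gives the recursion
$$K(t)=\Psi_t(\rho v)+g^2K(\epsilon t)+o(1),$$
uniformly in this range of $t$. As $g$ is bounded away from 1, the errors remain $o(1)$ under iteration. Using $g^2/\epsilon^2=d$, we find
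$$s^2K(s/\sigma)=\sum_{k\ge0}\mu d^k\,\phi\Big(\frac{s\rho g^k}{\sqrt{\mu d^k}}\Big)+o(1).$$
The exponential of this series is $\mathbb Ee^{\mathrm is\Xi}$, so (12) proves the approximation.

If $\mu$ has a finite positive limit along a subsequence, every limit of $\Xi$ along it has a nonzero third cumulant. If $\mu\to0$, every limit has variance at most $\limsup g^2<1$. This proves the last assertion of (a).

*Proof of (b):* Lemma 3 gives
$$u_i-\rho v_i=(1+o_p(1))X_i+O_p(\epsilon/\sqrt m).$$
After multiplication by $\theta\sqrt n/\tau$, the last term is $O_p((\mu\tau^2)^{-1/2})$. Given $u^{(i)}$, the variance of $\theta\sqrt nX_i$ is
$$\kappa+(1-\kappa)\|u_T^{(i)}\|^2. \tag{13}$$

Put $\tau_*=\min(\tau,1)$. Then $\nu\le\tau_*^2$ and $(1+\kappa)\tau_*^2\le C\tau^2$. Also $\epsilon^2+1/m=o(\tau_*^2)$, since both terms tend to zero and are at most $1/\mu$. By (7), and (9) applied to $\|u_T\|^2$, we get $\|u_T\|^2=\nu+o_p(\tau_*^2)$. The same holds for $u_T^{(i)}$, because $u_i=O_p(v_i+\epsilon)=o_p(\tau_*)$. So (13) equals $(1+o_p(1))\tau^2$.

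By (7) and symmetry, $\mathbb Eu_i^4\le C/m^2$. Hence, by (6) and (7), the conditional Lyapunov ratio is of order at most
$$\frac{\kappa\|u^{(i)}\|_4^4+\|u^{(i)}_T\|_4^4}{\sigma^2\tau^4}=O_p\Big(\frac{\kappa+\nu+1/m}{\mu\tau^4}\Big)=O_p\Big(\frac1{\mu\tau^2}\Big).$$
Lyapunov's theorem completes the proof. □

We can now say when the normalization used in [1] is correct.

**Corollary 1** *Suppose $\theta\to\infty$, $\mu\to\infty$ and $p_1$ is bounded away from 1. Let $y=(m\delta_p\lambda)^{1/2}u$. Then $\sqrt{m\delta_p/\sigma^2}\,y_i\xrightarrow{\mathcal D}\mathcal N(0,1)$ for $i\in T$. For $i\in S$,*
$$\sqrt{\frac{m\delta_p}{p_1(1-p_1)}}\big(y_i-\sqrt{\delta_p}\big)\xrightarrow{\mathcal D}\mathcal N(0,1)$$
*if and only if $d^2=o\big((m\delta_p)^3\sqrt{mp_1}\big)$. This holds whenever $m\delta_p\gg d^{4/7}$.*

*Proof:* The first variable is $\sqrt\lambda\,x_i$. By Lemma 2, the second is
$$\sqrt\lambda\,\frac{\theta\sqrt n}{\sqrt\kappa}(u_i-\rho v_i)+\frac{m\delta_p}{\sqrt{mp_1(1-p_1)}}\Big(\sqrt{1-g^4}-1+O_p(\epsilon)\Big).$$
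Since $\tau^2/\kappa\to1$, the first term tends to $\mathcal N(0,1)$. The second vanishes exactly when $g^4m\delta_p/\sqrt{mp_1}\to0$. The last claim follows from $p_1\ge\delta_p$. □

Thus the exponent $2/3$ of [1] improves to $4/7$ with the same centering, and to $1/2$ with that of Theorem 1. Theorem 1(a) also shows that the condition $mp_b=\Omega(1)$ of [1] must be read as $mp_b\to\infty$.

#### 3.2.2 Joint fluctuations and the distribution of $\chi$ under $\mathcal H_1$

In this section we add one assumption.

**Condition 3** $m=o(n)$, $mp_1\le np_b$, $\mu\ge\log n$ and $d\gg\log^2n$.

**Theorem 2** *Assume Conditions 1–3. Let $f$ be a fixed nonconstant difference of two convex Lipschitz functions, and let $\beta=\mathbb E[Zf'(Z)]$. Suppose that $\beta\ne0$ or $\kappa=O(\theta^2)$. For $\iota\in\{0,1\}$ put*
$$F=\frac1{\sqrt n}\sum_{i\in T}f(x_i)+\iota\,\theta\|u_S\|_1,\qquad V=\operatorname{Var}f(Z)+\beta^2\Big(\frac1{\theta^2-1}+\frac{2(\kappa-1)}{\theta^2}\Big).$$
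*Then $\operatorname{Var}F/V\to1$ and $(F-\mathbb EF)/\sqrt V\xrightarrow{\mathcal D}\mathcal N(0,1)$. In particular, taking $f=|\cdot|$ and $\iota=1$,*
$$\frac{\chi-\mathbb E\chi}{\sigma_\chi}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\sigma_\chi^2=\frac1{\theta^2}\Big[1-\frac2\pi+\frac2\pi\Big(\frac1{\theta^2-1}+\frac{2(\kappa-1)}{\theta^2}\Big)\Big]. \tag{14}$$

*Proof:* Let $\Gamma^2=1+\kappa g^2$. We have $V=V_0+2\beta^2\kappa g^2$, where
$$V_0=\operatorname{Var}f(Z)-\frac{\beta^2}2+\frac{\beta^2}2\cdot\frac{1-3g^2+4g^4}{\rho^2}\ge\frac7{16}\operatorname{Var}f(Z). \tag{15}$$
The inequality uses $\beta^2/2\le\operatorname{Var}f(Z)$. Hence $c\Gamma^2\le V\le C\Gamma^2$.

We compare $F$ with an explicit function of independent variables. Let $\hat G=(z_0-W_{TT})^{-1}$, set to zero if $\|W_{TT}\|>2g+2c_0$, and define
$$\xi=\theta\sqrt n\,W_{TS}v,\qquad B=\rho\hat G,\qquad\hat x=B\xi,\qquad\hat u_S=\rho v,\qquad\hat u_T=g\hat x/\sqrt n.$$
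The $\xi_i$ are independent standardized binomial variables, and they are independent of $W_{TT}$ and $W_{SS}$. With $Q=\beta g^2(B^2/2+\hat G)$, put
$$\Phi(\xi)=\frac1{\sqrt n}\Big(\sum_{i\in T}f\big((B\xi)_i\big)-\xi^\top Q\xi\Big),\qquad\hat F=\Phi(\xi)-\beta\sqrt n\,v^\top Wv.$$
Call $f$ *smooth* if its first three derivatives are bounded. The proof has three steps.

- For smooth $f$ and $\iota=0$, Lemma 6 shows that $\operatorname{Var}(F-\hat F)=o(\Gamma^2)$.
- Lemma 7 proves the CLT for $\hat F$.
- Lemma 8 bounds the variance of the nonsmooth part.

To conclude from these, write $f=f_1-f_2$ with $f_1,f_2$ convex and Lipschitz. Let $f_k^\eta(t)=\mathbb Ef_k(t+\eta Z)$. Let $F^\eta$ and $V^\eta$ correspond to the smooth function $f_1^\eta-f_2^\eta$ and to $\iota=0$. Lemma 8, applied to $f_1-f_1^\eta$ and $f_2-f_2^\eta$, gives
$$\lim_{\eta\to0}\limsup_n\operatorname{Var}(F-F^\eta)/\Gamma^2=0.$$
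Also $V^\eta/V\to1$ as $\eta\to0$, uniformly in $n$. The theorem follows. □

For the lemmas we use the norm $\|y\|_*=(\|y_T\|+\theta\|y_S\|)/\sqrt n$. It satisfies
$$\|y_T\|^2+(1+\kappa)\|y_S\|^2\le n\Gamma^2\|y\|_*^2. \tag{16}$$

**Lemma 5** *W.o.p. the following hold.*

*(i) $\|W\|\le3g$ and $\|u-v\|\le Cg$, and $P$ and $R$ are bounded for $\|\cdot\|_*$.*

*(ii) $\|u\|_\infty^2+\|\hat u\|_\infty^2\le C(1/m+\log n/n)\le C\sigma^2/\log n$.*

*(iii) For all $i$, $\sum_j(\sigma_{ij}^2+\pi_{ij})\le Cd$ and $\sum_j\pi_{ij}u_j^2\le C\sigma^2(1+\kappa\mathbf 1_{\{i\in S\}})$.*

*Moreover $\|x-\hat x\|=o_p(\sqrt n)$ and $g\sqrt n\,\|u-\hat u\|_*+\|u-\hat u\|=o_p(1)$.*

*Proof:* Condition 3 gives $m\kappa\le n$, so $\sum_js_{ij}\le2g^2$. Then (2), with $t$ a small multiple of $g$, gives $\|W\|\le3g$. The equation $\lambda u=\alpha v+Wu$ gives $\|u-v\|\le Cg$. The $ST$ blocks of $P$ and $G(\lambda)$ therefore have norm $O(g)$, which proves (i).

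Bernstein's inequality, conditionally on $u^{(i)}$, and (6) give
$$|X_i|\le C\big(\sqrt{s_i\log n}+\epsilon\|u\|_\infty\log n\big). \tag{17}$$
Here $s_i\le1/n+\epsilon/m$ and $\epsilon\log n\to0$, so (6) yields (ii) for $u$. Given $W_{TT}$, the variable $\hat x_i$ is a sum of independent centered terms bounded by $C/\sqrt\mu$, with total variance $O(1)$. Thus $|\hat x_i|\le C\sqrt{\log n}$, which gives (ii) for $\hat u$.

Since $\mathbb E\pi_e=2\sigma_e^2$, Bernstein's inequality gives the first bound in (iii). With (ii), it also gives the second bound for $u^{(i)}$ in place of $u$. By (6), returning to $u$ costs a factor 2 and a term $Cu_i^2\le C\sigma^2$.

Finally, $x=\theta\sqrt n(\lambda-W_{TT})^{-1}W_{TS}u_S$. The last claims follow from (i) and Lemmas 2 and 3. □

We need one more preparation. The proof of Lemma 1 applies to $W_{TT}$, with $g$ replaced by $g\sqrt{1-m/n}$. So for $k\le4$ and deterministic unit vectors,
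$$a^\top\hat G^kb=\omega_ka^\top b+o(1)\quad\text{w.o.p.} \tag{18}$$
As $\mu\to\infty$, quantile coupling gives independent pairs $(\xi_i,\gamma_i)$ with $\gamma_i\sim\mathcal N(0,1)$ and $\mathbb E|\xi_i-\gamma_i|^8\to0$. We take them independent of $W_{TT}$ and $W_{SS}$.

If $\psi(0)$, $\psi'$ and $\psi''$ are bounded and $k\in\{1,2\}$, then
$$n^{-1}\psi(\hat x)^\top\hat G^k\xi=\rho\,\omega_{k+1}\mathbb E[Z\psi(Z)]+o_p(1), \tag{19}$$
where $\psi$ acts componentwise. Indeed, replacing $\xi$ by $\gamma$ costs $o_p(1)$. Given $W_{TT}$, the Gaussian Poincaré inequality then bounds the variance by $C/n$. Gaussian integration by parts and (18) identify the mean.

**Lemma 6** *For smooth $f$ and $\iota=0$, $\operatorname{Var}(F-\hat F)=o(\Gamma^2)$. Also $\operatorname{Var}\mathbb E[\hat F\mid W_{TT}]\to0$.*

*Proof:* We show that $F$ and $\hat F$ respond almost identically to a flip. Put $\varphi(t)=f'(t)-\beta g^2t$ and
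$$y=f'(x),\qquad w=Ry,\qquad\tilde w=\hat G\varphi(\hat x),\qquad\hat w=\tilde w-\beta g\sqrt n\rho^{-2}\hat u,$$
where $y$ and $\tilde w$ vanish on $S$. By Lemma 5, $\|w\|_*+\|\hat w\|_*\le C$ w.o.p.

*Increments.* Taylor's formula and (8) give $F^e-F=\theta w^\top\Delta_eu^e+O(\theta^2\sqrt nt_e^2)$. Since $\theta\epsilon=d^{-1/2}$, Lemma 5(ii) turns this into
$$F^e-F=\theta w^\top\Delta_eu+O(r_e),\qquad r_e=\frac{\sigma}{d\sqrt{\log n}}\sum_{l\in e}\big(|w_l|+\sqrt n|u_l|\big). \tag{20}$$
By Lemma 5(iii),
$$\sum_e(\sigma_e^2+\pi_e)r_e^2\le C/\log n. \tag{21}$$

For $\hat F$, note that $(W-z_0)\hat u$ vanishes on $T$, while $\hat u^e-\hat u$ vanishes on $S$. Consequently
$$(\hat u^e-\hat u)_T=\hat G(\Delta_e\hat u^e)_T=\hat G^e(\Delta_e\hat u)_T.$$
For the same reason, the quantity
$$\Lambda=\hat u^\top(W-z_0)\hat u=\rho^2\big(v^\top Wv-z_0+g^2\xi^\top\hat G\xi/n\big)$$
satisfies $\Lambda^e-\Lambda=\hat u^\top\Delta_e\hat u^e$. Up to a deterministic constant,
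$$\hat F=\frac1{\sqrt n}\sum_{i\in T}\Big(f(\hat x_i)-\frac{\beta g^2}2\hat x_i^2\Big)-\frac{\beta\sqrt n}{\rho^2}\Lambda.$$
Taylor's formula now shows that (20) and (21) also hold with $\hat F,\hat w,\hat u$ in place of $F,w,u$.

*Comparison of $w$ and $\hat w$.* From (4), (19) and $\mathbb E[Z\varphi(Z)]=\beta\rho^2$, up to errors $o_p(1)$,
$$\frac{x^\top y}n=\beta,\qquad\frac{\xi^\top\tilde w}n=\beta\rho,\qquad\frac{x^\top\tilde w}n=\frac\beta{\rho^2}. \tag{22}$$
Write $\simeq$ for equality up to $o_p(1)$ in $\|\cdot\|_*$, and list the $S$ block first. By (22) and Lemma 5,
$$Py\simeq y-\beta g\sqrt n\,\hat u\simeq\big(-\beta g\rho\sqrt n\,v,\ \varphi(\hat x)\big).$$
On the other hand,
$$(\lambda-M)\tilde w\simeq\big(-W_{ST}\tilde w,\ \varphi(\hat x)\big).$$

The component of $W_{ST}\tilde w$ along $v$ is $g\xi^\top\tilde w/\sqrt n=g\sqrt n(\beta\rho+o_p(1))$. To bound the orthogonal component, condition on $\xi$ and $W_{TT}$, which fixes $\tilde w$. The columns of $(I-vv^\top)W_{ST}$ are then independent, and they are centered by exchangeability within $S$. Their squared norms are functions of $\xi$, and are at most $C\epsilon^2\mu$ w.o.p. by Bernstein's inequality. So the conditional mean of $\|(I-vv^\top)W_{ST}\tilde w\|^2$ is at most $Cg^2m=o(g^2n)$.

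Hence $Py\simeq(\lambda-M)\tilde w$. Applying $R$ and using the last relation in (22) gives $w\simeq P\tilde w\simeq\hat w$.

*Variances.* By (3), (16), (20) and (21),
$$\operatorname{Var}(F-\hat F)\le C\Gamma^2\,\mathbb E\big[\|w-\hat w\|_*^2+\|\hat w\|_*^2\|u-\hat u\|^2\big]+o(1).$$
The integrand is bounded w.o.p. and is $o_p(1)$. This proves the first claim.

For the second claim, apply (3) to the pairs inside $T$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm,
$$\operatorname{Var}\mathbb E[\hat F\mid W_{TT}]\le Cn^{-2}\,\mathbb E\big\|\mathbb E[\hat w_T\xi^\top\mid W_{TT}]\,B\big\|_{\mathrm F}^2+o(1).$$
The $\xi_j$ are conditionally orthonormal. By Bessel's inequality the first term is at most $Cn^{-2}\mathbb E\|\hat w\|^2=O(1/n)$. □

**Lemma 7** *For smooth $f$ as in Theorem 2, $\operatorname{Var}\hat F/V\to1$ and $(\hat F-\mathbb E\hat F)/\sqrt V\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

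*Proof:* Condition on $W_{TT}$, on the event where (18) holds for the coordinate vectors and the normalized all-ones vector. We have $\|\nabla^2\Phi\|\le C/\sqrt n$ and $\mathbb E\|\nabla\Phi(\gamma)\|^4\le C$.

*Passage to Gaussian variables.* Fix $i$, and let $\xi^t$ be $\xi$ with $\xi_i$ replaced by $t\xi_i$. Then
$$J_i(\xi):=\Phi(\xi)-\Phi(\xi^0)=\xi_i\partial_i\Phi(\xi^0)+\xi_i^2\int_0^1(1-t)\,\partial_{ii}\Phi(\xi^t)\,dt,$$
$$\partial_i\Phi(\xi^0)=\partial_i\Phi(\xi)-\xi_i\int_0^1\partial_{ii}\Phi(\xi^t)\,dt.$$
The variable $\sqrt n\,|\partial_{ii}\Phi(\xi^t)-\partial_{ii}\Phi(\gamma^t)|$ is bounded. It is also at most $C\sum_jB_{ij}^2|(B(\xi^t-\gamma^t))_j|$, so it tends to zero in every $L^q$, uniformly in $i$ and $t$. As $(\xi_i,\gamma_i)$ is independent of $(\xi^0,\gamma^0)$, we get
$$\mathbb E|J_i(\xi)-J_i(\gamma)|^2\le C\,\mathbb E|\partial_i\Phi(\xi)-\partial_i\Phi(\gamma)|^2+o(1)\big(\mathbb E|\partial_i\Phi(\gamma)|^2+1/n\big).$$
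The sum over $i$ is at most $Cn^{-1}\mathbb E\|\xi-\gamma\|^2+o(1)\to0$. By the Efron–Stein inequality, $\operatorname{Var}(\Phi(\xi)-\Phi(\gamma))\to0$.

*Variance.* The covariance $\Sigma=B^2$ of $B\gamma$ has bounded norm, and $\max_{i,j}|(\Sigma-I)_{ij}|\to0$. Expand $\Phi(\gamma)$ in Hermite polynomials. Let $b_k$ be the orthonormal Hermite coefficients of $f$, so that $b_2^2=\beta^2/2$. Up to $o(1)$, the contributions to the variance are as follows.

- Degree one gives $b_1^2\mathbf 1^\top\Sigma\mathbf 1/n\to b_1^2$.
- Degrees three and higher give $\sum_{k\ge3}b_k^2$. Indeed, their cross terms total at most $Cn^{-1}\sum_{i\ne j}|\Sigma_{ij}|^3\to0$.
- Degree two gives, by (4) and (18),
$$\frac2n\operatorname{tr}\Big(\frac\beta2B^2-Q\Big)^2=2\beta^2\Big(\frac{\rho^8\omega_4}4-\rho^4g^2\omega_3+g^4\omega_2\Big)=\frac{\beta^2}2\cdot\frac{1-3g^2+4g^4}{\rho^2}.$$

Thus $\operatorname{Var}\Phi(\gamma)=V_0+o(1)$.

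*Normality.* Chatterjee's inequality [20, Theorem 2.2] bounds the total variation distance between $\Phi(\gamma)$ and the Gaussian law with the same mean and variance by
$$2\sqrt5\,\big(\mathbb E\|\nabla\Phi\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2\Phi\|^4\big)^{1/4}\big/\operatorname{Var}\Phi(\gamma).$$
By (15) this is $O(n^{-1/2})$. The second claim of Lemma 6 lets us remove the conditioning.

Finally, $\sqrt n\,v^\top Wv$ is independent of $\Phi(\xi)$ and has variance $(2-1/m)\kappa g^2$. It is a sum of independent centered terms bounded by $2/(m\sigma)\to0$. Lindeberg's theorem, along subsequences on which $V_0/V$ converges, completes the proof. □

**Lemma 8** *Let $h$ be a fixed Lipschitz function such that $h(t)+C_ht^2$ is convex for some $C_h$, and let $h'$ be its right derivative. Then $H=n^{-1/2}\sum_{i\in T}h(x_i)+\iota\theta\|u_S\|_1$ satisfies*
$$\limsup_n\operatorname{Var}H/\Gamma^2\le C\,\mathbb Eh'(Z)^2,$$
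*where $C$ does not depend on $h$.*

*Proof:* Put $y=(\iota\operatorname{sgn}u_S,\,h'(x))$ and $w=Ry$. Convexity replaces Taylor's formula by a one-sided bound:
$$H-H^e\le-\theta y^\top(u^e-u)+C_h\theta^2\sqrt n\|u^e-u\|^2\le\theta|w^\top\Delta_eu|+O(r_e).$$
Use the second form of (3), then (21), Lemma 5(iii) and (16). This gives
$$\operatorname{Var}H\le\frac Cd\,\mathbb E\sum_iw_i^2\sum_j\pi_{ij}u_j^2+o(1)\le C\Gamma^2\,\mathbb E\|w\|_*^2+o(1).$$

If $i\in S$ and $u_i\le0$, then $|u_i-v_i|\ge m^{-1/2}$. So $\|\operatorname{sgn}u_S-\sqrt m\,v\|\le2\sqrt m\|u-v\|$. Since $Pv=P(v-u)$, we obtain $\|P\operatorname{sgn}u_S\|\le Cg\sqrt m$. As $R=RP$, Lemma 5(i) gives
$$\|w\|_*\le C\|h'(x)\|/\sqrt n+C\sqrt{m/n}.$$
The function $h'$ is bounded and has countably many discontinuities. Theorem 1(a) therefore gives $\mathbb Eh'(x_i)^2\to\mathbb Eh'(Z)^2$. □

It remains to locate the centering in (14).

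**Proposition 1** *Under Conditions 1–3,*
$$\mathbb E\chi=(1+o(1))\big(\rho\sqrt m+\theta^{-1}\sqrt{2n/\pi}\big),$$
*and the algorithm declares $\mathcal H_1$ with probability tending to one. If moreover $p_b$ is fixed and $m\log n=o(n)$, then*
$$\mathbb E\chi=\rho\sqrt m+\sqrt{\frac2\pi}\,\frac{n-m}{\theta\sqrt n}+O(\theta^{-2})+o(\theta^{-1}). \tag{23}$$
*If also $\theta\to\infty$, the two explicit terms of (23) may replace $\mathbb E\chi$ in (14).*

*Proof:* We have $\big|\|u_S\|_1-\rho\sqrt m\big|\le\sqrt m\|u_S-\rho v\|$. Also $\mathbb E|x_i|\to\sqrt{2/\pi}$, by Theorem 1 and (7). With Lemma 3 this gives the first formula. Since $\sigma_\chi=o(\sqrt n)$, we get $\chi=(g+o_p(1))\sqrt{2n/\pi}$, which lies below the threshold of the algorithm.

Under the extra hypotheses, (17) gives $\max_i|X_i|=o(m^{-1/2})$ w.o.p. So $u$ is positive on $S$, and
$$\mathbb E\|u_S\|_1=\sqrt m\,(\rho+O(\epsilon))=\rho\sqrt m+o(g).$$

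For $i\in T$, let $X$ be the sum (10). By (6), $\mathbb E|x_i|=\mathbb E|X|+O(\epsilon)$. Condition on the coefficients $a_j=u^{(i)}_j$ and let $a=\max_j|a_j|$. If $\psi$ is the conditional characteristic function of $X$, then
$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\psi(t)}{t^2}\,dt.$$
For $t\le c/a$, the cubic term of $\log\psi$ is imaginary, so
$$|\operatorname{Re}\psi(t)-e^{-t^2/2}|\le Ca^2(t^4+t^6)e^{-t^2/4}.$$
For all $t$, Jensen's inequality gives
$$|\psi(t)|\le\exp\Big(-2\sigma^2\sum_j\sin^2\frac{ta_j}{2\sigma}\Big)\le\sum_{a_j\ne0}a_j^2\exp\Big(-\frac{2\sigma^2}{a_j^2}\sin^2\frac{ta_j}{2\sigma}\Big).$$
Each exponential on the right has period at least $c/a$ and integral $O(1)$ over a period. So $\int_{c/a}^\infty|\psi(t)|t^{-2}dt\le Ca^2$, and the conditional mean of $|X|$ is $\sqrt{2/\pi}+O(a^2)$.

W.o.p. $a^2\le C/m\le C\epsilon$. Summing over $T$ gives (23), since $g\sqrt n\,\epsilon=O(g^2)$. □

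## 4 Examples

*Planted clique.* Let $p_b=1/2$, $p_1=1$ and $m\sim\theta\sqrt n$ with $\theta>1$ fixed. Then $\kappa=0$. Outside the clique, $\theta\sqrt n\,u_i$ tends to $\mathcal N(0,1)$. Inside it, $\theta^2\sqrt n(u_i-\rho/\sqrt m)$ has the same limit. The statistic $\chi-\mathbb E\chi$ is asymptotically Gaussian with variance
$$\frac1{\theta^2}\Big[1-\frac2\pi+\frac2\pi\cdot\frac{2-\theta^2}{\theta^2(\theta^2-1)}\Big].$$

*Sparse background.* Let $p_b=n^{-a}$ with $0<a<1$, $p_1=1/2$ and $m\sim2\theta n^{(1-a)/2}$ with $\theta>1$ fixed. Put $a_k=(2k+1)/(2k+3)$ and $a_{-1}=0$.

- For $a_{k-1}<a<a_k$, the limit of $x_i$ is $\mathcal N(0,\theta^{-2k})$.
- At $a=a_k$, the limit is $\theta^{-k}\big(\rho(N-2\theta)/\sqrt{2\theta}+Z/\theta\big)$, where $N$ is Poisson with mean $2\theta$ and independent of $Z$.

The law thus changes at each of the exponents $1/3,\ 3/5,\ 5/7,\dots$

*The variance predicted in [1].* Its leading term is $(1-2/\pi)/\theta^2$. When $\theta\to\infty$, (14) confirms this value if and only if $\kappa=o(\theta^2)$. The choice $p_b=n^{-0.4}$, $p_1=1/2$, $m=\lfloor n^{0.45}\rfloor$ meets all the conditions of [1] and of Theorem 2. There the true variance is larger by a factor of order $n^{0.1}$.

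## 5 Conclusions and Future Work

We have found the law of the eigenvector components at every fixed distance above the spectral threshold, including the range in which it is not Gaussian. We have also proved a CLT for nonlinear sums of the components, and in particular for $\chi$.

Three questions remain open here. We do not treat $\theta\to1$ or $\theta<1$, and in particular we do not prove the CLT for $\chi$ under $\mathcal H_0$ on which the false alarm rate in [1] relies. Theorem 2 does not cover the Poisson range. For bounded $\theta$, formula (23) locates $\mathbb E\chi$ only to within a bounded number of standard deviations.
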